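# Slot-by-Slot Planning for AoI Forecasts: A Tight Worst-Case Loss of Order $N^{1/3}$ and Its Removal by Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the communication and control scheme of Hahn, Schoeffauer, Wunder and Stursberg, forecasts of the age of information are derived from a broadcast plan for the next $N$ slots. The plan is built by repeatedly fixing the slot and broadcast that lower the predicted weighted age most. This paper shows that, for initial ages of at most $\sqrt N$, the worst-case ratio of this plan to the best plan is $\Theta(N^{1/3})$. The lower bound needs only two agents. It holds for every deterministic rule that fills one slot at a time greedily and sees the links only through the best gain in each slot. Under the same condition on initial ages, visiting the slots in random order gives a constant expected ratio with fewer evaluations of the objective. For the $r$-th power of the age, with integer $r$ and correspondingly small initial ages, the tight exponent is $r^2/(2r+1)$. Replanning does not remove the loss: in a family of periodic three-agent networks, the closed loop is worse by a factor $\Omega(N^{1/3})$ than with exact optimization.

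## I. Introduction

Controllers that share a wireless channel can act less cautiously if they know when new data will arrive. Hahn et al. [1] build a robust distributed model-predictive control scheme on this idea. A network controller plans the broadcasts of the next $N$ slots, aiming at a small weighted age of information (AoI), and the subsystem controllers use AoI forecasts derived from the plan.

The planning problem is combinatorial, so [1] replaces it by $N$ consecutive minimizations. Each one selects the most profitable free slot together with a broadcast for it. This is called the *best-first rule* below. Its quality is assessed in [1] by simulation, and a detailed performance analysis is left outside the scope of that work.

Guarantees for AoI scheduling are available in other settings. For constant link qualities, a stationary randomized policy is within a factor of two of optimal [2], and [3] treats observed random channel states. Lower bounds for adversarial channels are given in [4], which also simulates a receding-horizon policy. Predicted channel qualities are used in [5] to time the updates of a single transmitter. None of these results covers the best-first rule.

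The closest general results concern submodular maximization. By [6], the rule obtains at least half of the largest possible *decrease* in cost relative to a silent network, and [7] extends such guarantees to control scheduling. Random order is known to raise the fraction slightly above one half [8], [9]. However, a silent network can cost order $N$ times the optimum. For the cost itself, these results therefore give only the ratio $O(N)$, which every schedule achieves from unit initial ages.

The present paper determines the true order. For initial ages of at most $\sqrt N$, the best-first rule has worst-case ratio $\Theta(N^{1/3})$. No deterministic ordering of the slots based on their best gains improves the exponent, whereas a uniformly random order has a constant expected ratio. Two further results concern long-run operation. Receding-horizon use of the best-first rule can still lose a factor $\Omega(N^{1/3})$. For independent losses with known probabilities, random-order plans that are never revised stay within a constant of every fixed schedule whose expected peak age per frame of $N$ slots is at most $N/24$.

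The random-order rule itself is the one studied in [8], [9]. A related effect, a constant ratio under random arrivals, is known for online facility location [10]. The lower bound follows the spirit of adversary arguments for priority algorithms [11]. The upper bounds adapt two standard devices of greedy approximation, namely sampling an optimal solution and solving a nonlinear recursion (see, e.g., [12]).

Section II fixes the model. Section III proves the matching bounds for deterministic rules, and Section IV analyzes random order. Section V gives the closed-loop example.

## II. Set-Up and Notation

*Set-up:* In each slot $t\in\{0,\dots,N-1\}$, a vector $v_t$ from a given set $\mathcal V\subseteq\{0,1\}^n$ specifies which of the $n$ agents broadcast. A link $\ell$ has a sender $j(\ell)$, a weight $w_\ell>0$, and success variables $p^\ell_t\in\{0,1\}$. As in [1], its age is a positive integer that evolves by
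$$a^\ell_{t+1}=1+a^\ell_t\big(1-v_t^{j(\ell)}p^\ell_t\big).$$
A *schedule* is a sequence $v_0,\dots,v_{N-1}$ fixed at time $0$. For an integer $r\ge1$, its cost is
$$J=\sum_\ell w_\ell\sum_{k=1}^N\mathbb E\big[(a^\ell_k)^r\big],$$
and $J^\star$ denotes the minimum. The objective of [1] is the case $r=1$. The case $r=2$ reflects the position uncertainty of a vehicle with bounded acceleration.

In [1], the success probabilities follow Markov chains, and a first relaxation replaces the joint law of the $p_t^\ell$ by the product of its marginals. The finite-horizon upper bounds below hold for any joint law, so they apply to whichever of the two objectives is being minimized. The lower bounds use independent variables with known, time-varying probabilities. This corresponds to a chain with deterministic transitions, as in the example of [1], for which the first relaxation is exact.

*Notation:* Let $\Phi(g)=\sum_{a=1}^g a^r$. For link $\ell$, consider the time points $1-a^\ell_0,\dots,N$, with slot $t$ lying between points $t$ and $t+1$. Each reception is a *cut*, and the cuts divide the points into *gaps*. Along a gap of $g$ points, the age runs from $1$ to $g$. Hence
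$$f:=J+\sum_\ell w_\ell\Phi(a^\ell_0)=\sum_\ell w_\ell\,\mathbb E\sum_{\text{gaps of }\ell}\Phi(g).$$
The functions $f$ and $J$ differ by a constant. The minimum of $f$ is denoted by $f^\star$.

Both functions extend to arbitrary sets $S$ of pairs $(t,v)$. Agent $j$ broadcasts in slot $t$ if $v^j=1$ for some $(t,v)\in S$. In particular, slots that are not yet assigned count as silent. With $\Delta(d)=(d+1)^r-d^r$,
$$f(S)=\sum_\ell w_\ell\sum_{1-a_0^\ell\le s\le k\le N}\Delta(k-s)\,\mathbb P\big[\text{no cut of }\ell\text{ separates }s\text{ from }k\big].\tag{1}$$

Thus $f$ is a nonnegative combination of indicators that $S$ avoids a given set of pairs. It follows that $f$ is nonincreasing, and that the *gain* $\gamma(e|S)=f(S)-f(S\cup\{e\})$ is nonincreasing in $S$. Adding the elements of a set $R$ to $S$ one at a time, and using $f(S\cup R)\le f(R)$, gives
$$f(S)\le f(R)+\sum_{e\in R}\gamma(e|S).\tag{2}$$

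**Definition 1.** A *sequential rule* starts from $S_0=\emptyset$. In round $h=1,\dots,N$, it selects a free slot $t$ and forms $S_h$ by adding a pair $(t,v)$ of largest gain for that slot. This gain is denoted by $\lambda_h$.

1. The *best-first rule* selects a free slot whose largest gain is maximal.
2. The *random-order rule* selects a free slot uniformly at random.
3. A rule is *gain-based* if its choices depend on the link laws only through the largest gains and the maximizing vectors of the free slots, in the current and earlier rounds.

The best-first rule with ties broken by index is deterministic and gain-based. So is every rule that visits the slots in a fixed order.

**Assumption 2.** Every link satisfies $\Phi(a_0^\ell)\le N$.

For $r=1$, this holds if $a^\ell_0\le\sqrt N$. Since $J\ge N\sum_\ell w_\ell$, the assumption implies $J\le f\le2J$. A ratio proved for $f$ then holds for $J$ with an extra factor of two.

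## III. Deterministic Network Control

A sequential rule overvalues the slots that it fills early, because later rounds would have supplied substitutes for them. The first theorem places the good slots of a second agent where this overvaluation occurs.

**Theorem 3.** For every $r$ there is a constant $c_r>0$ with the following property. For every $N$ and every deterministic gain-based sequential rule, there is a network with two agents, one broadcast per slot, unit initial ages and independent success variables, on which
$$J(S_N)\ge c_r\,N^{r^2/(2r+1)}\,J^\star .$$

*Proof.* Let $m=\lceil N^{(r+1)/(2r+1)}\rceil\le N$. The link from agent 1 always succeeds and has weight $w=\Phi(N+1)/\Phi(m)$. The link from agent 2 has weight $1$.

First run the rule with a second link that always fails. Every slot goes to agent 1. Let $w\mu_t>0$ be the gain of slot $t$ in the round in which it is assigned.

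Consider any $m$ consecutive slots and the $m+1$ points adjacent to them. Each pair of these points is first separated by one of these slots. By (1), the sum over these slots satisfies
$$\sum_t\mu_t\ge\Phi(m+1)-(m+1)=\sum_{a=1}^{m+1}(a^r-1)\ge\Phi(m).$$

Now let the second link succeed independently with probabilities
$$q_t=\min\{1,\ \mu_t/\Phi(m)\}.$$
These probabilities sum to at least $1$ over any $m$ consecutive slots.

In any round, the gain from giving slot $t$ to agent 2 is less than $q_t\Phi(N+1)\le w\mu_t$. In the first run, the gain of agent 1 in slot $t$ is at least $w\mu_t$ for as long as $t$ is free, because gains are nonincreasing. By induction over the rounds, the rule sees the same largest gains and maximizers as in the first run, and makes the same choices. Agent 2 never broadcasts, so
$$J(S_N)\ge\Phi(N+1)-1\ge\frac{N^{r+1}}{r+1}.$$

For comparison, assign each slot by a fair coin. For integers $d\ge0$, the two ages then satisfy
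$$\mathbb P[a^1_k>d]\le2^{-d},\qquad \mathbb P[a^2_k>dm]\le e^{-d/2}.$$
Let $Z$ be the geometric variable with $\mathbb P[Z>d]=e^{-d/2}$. Some outcome of the coins costs no more than the mean, so
$$J^\star\le N\,\mathbb E[Z^r]\,(w+m^r).$$

Since $N^{r+1}\le m^{2r+1}$,
$$w\le(r+1)(2N/m)^{r+1}\le(r+1)2^{r+1}m^r .$$
The ratio $J(S_N)/J^\star$ is therefore at least $(N/m)^r$ times a positive constant depending only on $r$. The claim follows from $m\le2N^{(r+1)/(2r+1)}$. ∎

The matching upper bound rests on the fact that a schedule deteriorates only gradually when broadcasts are removed from it.

**Definition 4.** Let $O$ be a schedule, viewed as a set of pairs. Let $\mathcal T$ be a set of slots and $0<\theta\le1$. A random subset $R\subseteq O$, independent of the success variables, is a *$\theta$-sample outside $\mathcal T$* if, for any $d$ slots outside $\mathcal T$, the probability that $R$ uses none of them is at most $(1-\theta)^d$. For $\mathcal T=\emptyset$, it is simply called a $\theta$-sample.

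**Lemma 5.** If $R$ is a $\theta$-sample of $O$ outside $\mathcal T$, then
$$\mathbb E f(R)\le\big(|\mathcal T|+2r/\theta\big)^r f(O).$$

*Proof.* Fix a link and a realization of its success variables. Each gap under $R$ is a union of consecutive gaps under $O$.

The linear interpolation of $\Phi$ is convex. Grouping the terms of $\Phi(dg)$ into $g$ groups of $d$ shows that $\Phi(dg)\le d^{r+1}\Phi(g)$. Therefore
$$\Phi(g_1+\dots+g_d)\le\frac1d\sum_{i=1}^d\Phi(dg_i)\le d^r\sum_{i=1}^d\Phi(g_i).$$
It thus suffices to bound $\mathbb E[D^r]$, where $D$ is the number of gaps of $O$ in the union that contains a given gap.

Move left from that gap, ignoring cuts in $\mathcal T$. Let $X$ count the cuts lost before the first retained cut or the end of the points. Define $X'$ in the same way on the right. Then $D\le|\mathcal T|+1+X+X'$.

By Definition 4, both $X+1$ and $X'+1$ are stochastically dominated by a geometric variable $G\ge1$ with parameter $\theta$. Moreover,
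$$\mathbb E[G^r]\le\mathbb E[G(G+1)\cdots(G+r-1)]=r!/\theta^r\le(r/\theta)^r.$$
Minkowski's inequality gives $\mathbb E[D^r]^{1/r}\le|\mathcal T|+2r/\theta$. ∎

**Lemma 6.** Let $\beta,\bar\theta>0$ and $K\ge1$. Suppose that $y_0\ge\dots\ge y_K$ satisfy
$$y_h\le\beta\theta^{-r}+\theta N(y_h-y_{h+1})$$
for all $h<K$ and all $\theta\in(0,\bar\theta]$. Then
$$y_K\le2\beta\max\{1/\bar\theta,\ 2rN/K\}^r.$$

*Proof.* Assume $y_K>2\beta\bar\theta^{-r}$, since otherwise the claim holds. Then $\theta_h=(2\beta/y_h)^{1/r}$ lies in $(0,\bar\theta)$ for all $h\le K$.

Inserting $\theta_h$ gives $y_{h+1}\le(1-x)y_h$ with $x=1/(2N\theta_h)$. Here $x<1$, because $y_{h+1}>0$. Thus
$$\theta_{h+1}\ge\theta_h(1-x)^{-1/r}\ge\theta_h(1+x/r)=\theta_h+\frac1{2rN}.$$
Hence $\theta_K\ge K/(2rN)$, which gives the bound. ∎

**Theorem 7.** For every $r$ there is a constant $C_r$, with $C_1=12$, such that on every network and for any tie-breaking the best-first rule satisfies
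$$f(S_N)\le C_r\big\lceil N^{r/(2r+1)}\big\rceil^r f^\star .$$
Under Assumption 2, its worst-case ratio $J(S_N)/J^\star$ is therefore $\Theta(N^{r^2/(2r+1)})$.

*Proof.* Let $O$ be an optimal schedule, and set
$$K=\lceil N^{r/(2r+1)}\rceil,\qquad A=2^{r-1}K^rf^\star,\qquad\beta=2^{r-1}(2r)^rf^\star .$$
For $h\le K$, let $R_h$ contain, independently with probability $\theta$, each pair of $O$ whose slot is free after round $h$. Lemma 5 gives
$$\mathbb Ef(R_h)\le A+\beta\theta^{-r}.$$

*The first $K$ rounds.* After round $h<K$, every pair in a free slot has gain at most $\lambda_{h+1}$. Taking expectations in (2), with $S=S_h$ and $R=R_h$, yields
$$f(S_h)\le A+\beta\theta^{-r}+\theta N\lambda_{h+1}.$$
Lemma 6 applies to $y_h=f(S_h)-A$ with $\bar\theta=1$, and gives
$$f(S_K)\le A+2\beta(2rN/K)^r.\tag{3}$$

*The remaining rounds.* Suppose that the slot of $e\in O$ is assigned in round $h>K$. Then
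$$\gamma(e|S_N)\le\gamma(e|S_{h-1})\le\lambda_h.$$
Distinct pairs of $O$ correspond to distinct rounds, and $\sum_{h>K}\lambda_h\le f(S_K)$. Applying (2) with $S=S_N$ and $R=R_K$ therefore gives
$$f(S_N)\le A+\beta\theta^{-r}+\theta f(S_K).$$

Choose $\theta=1/K$, insert (3), and use $N^r\le K^{2r+1}$. This results in
$$f(S_N)\le2A+\beta K^r+2\beta(2r)^rK^r=C_rK^rf^\star .$$
For $r=1$, the constant is $2+2+8=12$. The last assertion follows together with Theorem 3. ∎

The exponent is $1/3$ for the objective of [1], and $4/5$ for squared ages. Up to a constant, the rule of [1] is thus the best deterministic gain-based sequential rule in the worst case.

## IV. Randomized Network Control

The construction in Theorem 3 needs to know which slots will be filled early. Under a random order, the slots that remain free always carry a sample of the optimal schedule.

**Lemma 8.** Let $F$ be a nonincreasing set function that satisfies (2) with its own gains. Let $O$ be a schedule and $\beta>0$. Suppose that $\mathbb EF(R)\le\beta\theta^{-r}$ for every $\theta$ and every $\theta$-sample $R$ of $O$. Then the random-order rule, applied to $F$, satisfies
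$$\mathbb EF(S_N)\le2(3r)^r\beta .$$

*Proof.* Let $K=\lceil2N/3\rceil$, $h<K$ and $0<\theta\le1/3$. Then $\delta=\theta N/(N-h)\le1$. Let $R$ contain, independently with probability $\delta$, each pair of $O$ whose slot is free after round $h$.

The free slots form a uniformly random set of size $N-h$. Consider a list of $N-h$ numbers equal to $1-\delta$ and $h$ numbers equal to $1$. Its mean is $1-\theta$. The probability that $R$ misses $d$ given slots is the average product of $d$ distinct entries of this list. By Maclaurin's inequality, it is at most $(1-\theta)^d$. Hence $R$ is a $\theta$-sample.

Given $S_h$, the expected gain of the next round is at least the average of $\gamma(e|S_h)$ over the $N-h$ pairs $e\in O$ in free slots. Inequality (2) holds for every outcome of $(S_h,R)$. With $y_h=\mathbb EF(S_h)$, taking expectations gives
$$y_h\le\beta\theta^{-r}+\delta(N-h)(y_h-y_{h+1})=\beta\theta^{-r}+\theta N(y_h-y_{h+1}).$$
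Lemma 6 with $\bar\theta=1/3$ yields $y_N\le y_K\le2(3r)^r\beta$. ∎

**Theorem 9.** On every network, the random-order rule satisfies
$$\mathbb Ef(S_N)\le2(6r^2)^rf^\star .$$
In particular, for $r=1$ and under Assumption 2, $\mathbb EJ(S_N)\le24J^\star$.

*Proof.* By Lemma 5, the hypothesis of Lemma 8 holds for $F=f$, an optimal schedule $O$, and $\beta=(2r)^rf^\star$. ∎

The random-order rule evaluates $N|\mathcal V|$ candidates, compared with $N(N+1)|\mathcal V|/2$ for the best-first rule. Omitting the search for the best slot thus improves both the effort and the worst-case order of the expected cost.

The robustness results of [1] need forecasts that are not withdrawn later. To avoid revising any plan, divide time into frames $b=0,1,\dots$ of $N$ slots. Plan each frame by the random-order rule, using as objective its expected cost given the plans of the earlier frames. No acknowledgements are used, so a frame can be planned and announced arbitrarily early. Let $J_b$ be the resulting value of this objective.

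**Theorem 10.** Let $r=1$, and let the success variables be independent over time with known probabilities. Let $O$ be an infinite schedule fixed in advance, with frame costs $J_b(O)$. Suppose that under $O$,
$$\mathbb E\max_{bN\le k\le(b+1)N}a^\ell_k\le N/24$$
for every link and every frame. Then, for all $T\ge1$,
$$\sum_{b=1}^T\mathbb EJ_b\le175\sum_{b=1}^TJ_b(O)+\mathbb EJ_0 .$$

*Proof.* Fix $b\ge1$ and condition on the earlier plans. Let $\alpha_\ell$ be the age at the start of the frame. It is independent of the success variables within the frame. The objective $F$ of the frame is an average of functions of the form $J$, so it is nonincreasing and satisfies (2).

Let $f^0$ denote the function $f$ of this frame with all initial ages set to $1$. Gaps below refer to these unit initial ages. Let $\Gamma_\ell$ be the expected length of the longest gap of link $\ell$ under $O$. Then
$$\Gamma_\ell\le N/24,\qquad\sum_\ell w_\ell\Gamma_\ell^2\le2f^0(O),$$
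where the second bound uses Jensen's inequality and $g^2\le2\Phi(g)$.

The true initial age adds $\alpha_\ell-1$ to the age on the first gap and has no other effect. For a $\theta$-sample $R$ of $O$ and any link realization, the first gap merges at most $1/\theta$ gaps of $O$ in expectation. Together with Lemma 5, this gives
$$\mathbb EF(R)\le\beta/\theta,\qquad\beta=2f^0(O)+\sum_\ell w_\ell\Gamma_\ell\,\mathbb E\alpha_\ell .$$

Next,
$$\Gamma_\ell\alpha_\ell\le6\Gamma_\ell^2+\tfrac1{24}\alpha_\ell\min\{\alpha_\ell,N\}.$$
For $\alpha_\ell\le N$, this is the inequality of arithmetic and geometric means. For $\alpha_\ell>N$, it follows from $\Gamma_\ell\le N/24$.

The ages of link $\ell$ in the preceding frame sum to at least $\alpha_\ell\min\{\alpha_\ell,N\}/2$. Hence $\beta\le14f^0(O)+J_{b-1}/12$. Applying Lemma 8 and removing the conditioning gives
$$\mathbb EJ_b\le84f^0(O)+\tfrac12\mathbb EJ_{b-1}.$$

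Finally, $f^0(O)\le J_b(O)+\sum_\ell w_\ell\le(1+1/N)J_b(O)$, and the hypothesis forces $N\ge24$. Thus $84f^0(O)\le87.5\,J_b(O)$. Summation over $b$ completes the proof. ∎

## V. Closed-Loop Example

A receding-horizon controller applies only the first slot of each plan, so it might be expected to correct the errors found in Theorem 3. The following example shows that it need not.

Let $r=1$, let $M\ge4$ be a power of two, and set $m=M^2$ and $N=M^3$. In each slot, either agent 1 or agent 2 broadcasts. Agent 3 listens only in slots divisible by $m$, called *special* slots. There are three links, and each fails outside the slots listed for it.

| Link | Age | Weight | Succeeds in |
|---|---|---|---|
| $1\to2$ | $a^{21}$ | $m$ | every slot |
| $1\to3$ | $a^{31}$ | $1$ | special slots |
| $2\to3$ | $a^{32}$ | $1$ | special slots |

**Theorem 11.** In this network, receding-horizon control with horizon $N$ has a long-run cost per step of at most $4N^{2/3}$ if every plan is optimal. If every plan is computed by the best-first rule, with any tie-breaking, this cost is at least $N/8$. The ratio is therefore at least $N^{1/3}/32$.

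*Proof.* For $r=1$, cutting a gap into parts of $g'$ and $g''$ points gains $w_\ell g'g''$. Both controllers give every non-special slot to agent 1. At every special time from $2m$ on, it follows that $a^{21}=1$, that one of $a^{31},a^{32}$ equals $m$, and that the other is at least $2m$. Fix such a time and call it $0$.

*Optimal plans.* Consider the senders in the special slots $-m,0,\dots,N-m$. Let $d$ count the consecutive pairs of these slots that have the same sender.

Use (1) for the two links into agent 3, and consider point pairs $s\le k$ with $k\ge1$. A pair that encloses no special slot counts twice, and a pair that encloses exactly one counts once, regardless of the plan. Pairs that enclose more contribute nothing if $d=0$. Each repetition leaves a separate set of $m^2$ such pairs uncut on one link.

Compared with alternation, these two links therefore lose at least $dm^2$. Agent 1 receives at most $M/2+d$ special slots of the horizon, compared with $M/2$ under alternation. Link $1\to2$ thus saves at most $dm$.

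Hence $d=0$, and the closed loop alternates. Its cost per step is
$$m\Big(1+\frac1{2m}\Big)+(2m+1)\le4m .$$

*Best-first plans.* Suppose that $a^{31},a^{32}\le N/2$. It is claimed that slot $0$ goes to agent 2.

On either link into agent 3, any cut gains at most $(3N/2)^2/4=9N^2/16$. Assume inductively that all slots assigned so far belong to agent 1, and that they divide $[0,N]$ into intervals of length at least $m$ obtained by repeated bisection.

Take one such interval $[s,s+L]$. Put $\epsilon=1$ if $s=0$, and $\epsilon=0$ otherwise. On link $1\to2$, the free slot at offset $u$ from the midpoint gains
$$m\big[(L/2+\epsilon)L/2-u(u+\epsilon)\big].$$

If $L\ge2m$, the midpoint is special, and giving it to agent 1 gains more than $m^3=N^2$. This choice is strictly better than the other choices for agent 1 in the same interval:

- A non-special slot gains no more on link $1\to2$, and gains nothing on link $1\to3$.
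- Any other special slot loses at least $m^2(m-1)>9N^2/16$ on link $1\to2$, which link $1\to3$ cannot make up.

All remaining choices gain less than $N^2$. Agent 2 gains at most $9N^2/16$. In an interval of length $m$, agent 1 gains at most $m(m+1)^2/4$ from a non-special slot, and $m(m+a^{31})<mN$ from slot $0$.

The bisection therefore continues until all of the slots $m,2m,\dots,N-m$ belong to agent 1. From then on, slot $0$ offers agent 1 less than $mN$, whereas it offers agent 2 exactly $a^{32}N\ge mN$. This proves the claim.

Among any $M/2+1$ consecutive special times from $2m$ on, one must consequently have $\max\{a^{31},a^{32}\}>N/2$. Otherwise agent 2 would receive the first $M/2$ of these slots, and $a^{31}$ would exceed $N/2$ at the last one.

An age above $N/2$ contributes at least $N^2/8$ over the $N/2$ steps leading up to it. Each of the disjoint windows $(s-N/2,\,s+N/2]$, for $s=N,2N,\dots$, therefore costs at least $N^2/8$. The long-run cost per step is at least $N/8$. ∎

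The example also concerns the forecasts. Whenever both ages at agent 3 are at most $N/2$ at one of these special times, the plan promises that agent a certain reception from agent 1 in the next special slot. The promise is withdrawn if both ages are still at most $N/2$ when that slot arrives.

The simulation in [1] prevents withdrawals by optimizing only the last slot of the horizon. This variant can lose a factor of order $N$. With perfect links, one per sender, it simply serves the largest weighted age. Take one link of weight $1$ and $\nu=\lfloor N/48\rfloor\ge1$ links of weight $\nu^{-2}$. A light link is then served only at age $\nu^2$ or more, so the long-run cost per step is at least $\nu/2$.

By comparison, serving the heavy link in even slots and the light links cyclically in odd slots costs at most $3$ per step. From unit initial ages, its peak age is $2\nu\le N/24$. Theorem 10 therefore guarantees a constant ratio for random-order frames on this network. It does the same on the three-agent network for $M\ge64$, again from unit initial ages.

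## VI. Conclusions

For initial ages of at most $\sqrt N$, the planning rule of [1] loses a worst-case factor of exact order $N^{1/3}$ in its own objective. No deterministic gain-based ordering of the slots improves this order, and replanning in every step can still lose such a factor. Random order reduces the expected loss to a constant. For independent losses of known probability, it also gives a long-run guarantee, without revising any announced broadcast, against fixed schedules with expected peak ages of at most $N/24$.

The lower bounds use unequal weights, and those for the sequential rules use time-varying links. They do not contradict good performance in typical simulations, and they do not affect the feasibility and stability theorems of [1]. The constants have not been optimized. For the receding-horizon best-first rule only a lower bound has been proved, and its exact worst-case order remains open.
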